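\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\one}{{\bf 1}}
\newcommand{\zero}{{\bf 0}}
\newcommand{\R}{{\cal R}}
\newcommand{\J}{{\cal J}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\sf E}}

\begin{document}

\begin{center}
{\Large\bf Phase-type Representations beyond the Algebraic Degree:
A Condition for Every Order and the Sharp Growth of the Minimal Order}\\[0.1in]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:}
Liu, Yao and Zhang have shown that the order of a phase-type distribution equals
its algebraic degree exactly when a certain bilinear system is solvable. We extend
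this condition, and the convergence of alternating minimization for it, to every
order. We then determine, up to constant factors, the least order at which the system
is solvable as the density approaches one with zeros. Let $f_0$ be a density with a
rational transform and a unique rightmost pole, let $r$ be the least multiplicity of
its positive zeros, and let $g$ be any phase-type density. As $\delta\to0$, the order
of $(1-\delta)f_0+\delta g$ grows like $\delta^{-1/r}$. For representations given by
invariant polytopes in the space determined by the transform, the growth is
$\delta^{-2/r}$, and the same holds for triangular representations when the poles are
real. This quadratic gap already occurs in algebraic degree three, and it carries over
to discrete time.

\section{Introduction}

A distribution on $(0,\infty)$ is of phase type (PH) if it describes the time that a
finite Markov chain spends in its transient states before it is absorbed. Such
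distributions let one build non-exponential durations into queueing, reliability and
risk models without losing the Markov property, see Neuts \cite{neuts}. The chain is
called a {\it PH representation}, and its transient states are the phases. Since
representations are far from unique and computations become more expensive with
every phase, one wants to know the least possible number of phases. This number is
the {\it order} of the distribution.

The Laplace-Stieltjes transform (LST) of a PH distribution is rational. The degree of
its reduced denominator, the {\it algebraic degree}, is a lower bound on the order.
O'Cinneide \cite{oc90} proves that a distribution with a rational LST is PH exactly when
its density is positive on $(0,\infty)$ and its rightmost pole is unique. The order
can be arbitrarily large when either condition is close to failing. Lower bounds come
from the location of the poles (O'Cinneide \cite{oc91}), from the coefficient of
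variation (Aldous and Shepp \cite{aldous}), and from the steepest increase property
(O'Cinneide \cite{oc99}, Yao \cite{yao}). General constructions are given by Maier
\cite{maier}, Mocanu and Commault \cite{mocanu}, Horv\'ath and Telek \cite{horvath}, and
Peralta \cite{peralta}, but they do not aim at the least number of phases. For real
poles, minimality among triangular representations is studied by O'Cinneide
\cite{oc93} and by He and Zhang \cite{he08}.

In control theory the same question is the minimal positive realization problem, see
\cite{benvenuti,commault}. Its standard tool is an invariant polyhedral cone in the
state space of a minimal realization (Ohta et al.\ \cite{ohta}). Czaja et al.\
\cite{czaja} bound the size of such cone-generated realizations when the impulse
response has a zero, and they leave open the problem of tight bounds when it has none.
Z.~Liu \cite{zliu} proves that deciding whether a given dimension suffices is complete
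for the existential theory of the reals, so an easily evaluated exact formula should not
be expected.

Our starting point is the main theorem of Liu, Yao and Zhang \cite{lyz}. It states that
the order equals the algebraic degree $n$ if and only if $PA=\J P$ has a solution
subject to linear constraints, where $\J$ is the Jordan matrix of the poles. They treat
this system by alternating minimization ({\bf AM}). They leave open the case of order
$m>n$, in which the generator has eigenvalues that the LST does not show. We obtain
three results on that case.

First, we extend their theorem and their convergence result to every $m\ge n$
(Theorems \ref{thm:iff} and \ref{thm:am}). The hidden eigenvalues need not be identified
beforehand, because the coefficients of their polynomial enter the system linearly.
This step is elementary. Other polynomial conditions for a prescribed order follow
from matching Markov parameters, as in \cite[Lemma 8]{zliu}. Ours retains the form
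of the condition in \cite{lyz} and reduces to it for $m=n$.

Second, and this is the main result, we find the least feasible $m$ up to constant
factors along every segment that leads from a PH density to a density violating only the
positivity condition (Theorem \ref{thm:main}(i)). The lower bound follows at once from
the steepest increase property. What is new is a construction that attains it. We split
the density into periodic pieces of frequencies $1,2,4,\ldots$ and realize each piece by
its own feedback loops. The extra poles cancel exactly in the sum.

Third, we show that the more obvious extension of \cite{lyz}, which keeps $\J$ and makes
$P$ rectangular, requires the square of the minimal number of phases, up to a constant
factor. So do invariant polytopes in the space determined by the LST, and so do triangular
representations (Theorem \ref{thm:main}(ii) and (iii)). To our knowledge, neither the
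growth rate of the order nor this quadratic gap has been established before, even in
algebraic degree three.

Several ingredients are borrowed. The expansion along an Erlang chain is that of
\cite{maier,horvath}. Feedback loops for complex poles appear in
\cite{bfa,mocanu,peralta}. Our splitting into frequencies is a higher-order version of the
classical identity $\sin^2x-\frac14\sin^22x=\sin^4x$. The lower bound for invariant
polytopes combines the quadratic variation argument of \cite{aldous} with a count of
zeros in the spirit of \cite{czaja}.

Section \ref{sec:problem} states the problem and the known facts that we use.
Section \ref{sec:iff} gives the condition for every order, and Section \ref{sec:growth}
determines the growth of the minimal order. Discrete time is treated in
Section \ref{sec:discrete}. Section \ref{sec:examples} contains examples and
Section \ref{sec:conclude} some open questions. Four lemmas are proved in the Appendix.

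Vectors are rows, $\top$ denotes transposition, and inequalities between vectors are
entrywise. We write $e_i$ for the $i$-th unit vector, $\one$ and $\zero$ for arrays of ones
and zeros, $\R$ for the real line, $\imath$ for the imaginary unit, and $\|\cdot\|_F$ for
the Frobenius norm. A matrix is {\it Metzler} if its off-diagonal entries are nonnegative.
The operator $D$ is differentiation. The letters $c$ and $C$ denote positive constants
that depend only on the fixed data of a statement and may change from line to line.

\section{Minimal PH Representation Problem: Arbitrary Order}\label{sec:problem}

Let $F$ be a distribution on $(0,\infty)$ with density $f$ and LST
\begin{equation}\label{lst}
{\cal L}(s)=p(s)/q(s),
\end{equation}
where $p$ and $q$ are coprime real polynomials and $q$ is monic of degree $n$. An
{\it $m$-order PH representation} of $F$ consists of a probability vector
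$\alpha\in\R^m$ and a nonsingular Metzler matrix $A=(a_{ij})_{m\times m}$ such that
$A\one^\top\le\zero$ and $1-F(t)=\alpha e^{At}\one^\top$. The density of the absorption
time from state $i$ is $-e_ie^{At}A\one^\top$. We call it a {\it state density}.
Unreachable states can always be added, so $m$-order representations exist for all $m$
from the order of $F$ upward.

A representation is {\it triangular} if $A$ is triangular after a relabeling of the
states. We call it {\it one-sided} if
\[
\alpha\,q(A)=\zero\qquad\mbox{or}\qquad q(A)\one^\top=\zero .
\]
The second equality says that all state densities lie in the $n$-dimensional space
spanned by $f$ and its derivatives. These are the representations given by invariant
polytopes in that space. The first equality is the time reversal of the second. For
$m=n$ both hold by the Cayley--Hamilton theorem.

An {\it exponential polynomial} is a real-valued finite sum
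$\phi(t)=\sum_\lambda p_\lambda(t)e^{\lambda t}$ with complex exponents $\lambda$ and nonzero
polynomials $p_\lambda$. Let $V(\phi)$ be the span of $\phi$ and its derivatives. This space
is finite-dimensional and invariant under translations. We call $\phi\ne0$ {\it regular} if
$\phi\ge0$ on $[0,\infty)$ and exactly one exponent has maximal real part. That exponent,
denoted by $\lambda(\phi)$, is real, and its polynomial has a positive leading coefficient.
Hence $\phi$ has finitely many zeros in $(0,\infty)$, all of even multiplicity, and a sum of
regular functions is regular. Let $\Z_N$ be the class of regular functions whose zeros in
$(0,\infty)$, if any, have multiplicity at least $N$. Let $\Z_\infty$ be the class of those
with no zero there.

We use the following published results.
\begin{itemize}
\item[({\bf F1})] The distribution $F$ is PH if and only if $f\in\Z_\infty$ \cite{oc90}.
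\item[({\bf F2})] A PH distribution whose LST has only real poles has a triangular
representation \cite{oc91}.
\item[({\bf F3})] If $F$ has an $m$-order PH representation, then $f(t)/t^{m-1}$ is
nonincreasing on $(0,\infty)$ \cite{oc99,yao}; see also \cite{he19}.
\end{itemize}

\section{A Condition for Every Order}\label{sec:iff}

\subsection{An Extended Matrix and the Bilinear System}

Fix $\beta\in\R^n$ and $\J\in\R^{n\times n}$ with $1-F(t)=\beta e^{\J t}\one^\top$. Such a
pair, with $\J$ in real Jordan form, is computed from ${\cal L}(s)$ in \cite{lyz}. No nonzero
polynomial in $D$ of degree less than $n$ annihilates $f$. Therefore
$\beta,\beta\J,\ldots,\beta\J^{n-1}$ are linearly independent and ${\sf det}(sI-\J)=q(s)$.
Define $\gamma\in\R^n$ by
\[
\beta\J^k\gamma^\top=0\quad(0\le k\le n-2),\qquad \beta\J^{n-1}\gamma^\top=1 .
\]
Let $m\ge n$ and $d=m-n$. For $h\in\R^d$, let ${\cal H}$ be the $d\times d$ matrix with rows
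$e_2,\ldots,e_d,h$, and put
\[
\J_h=\begin{bmatrix}\J&\gamma^\top e_1\\ \zero&{\cal H}\end{bmatrix},\qquad
\widehat\beta=(\beta,\zero)\in\R^m,\qquad \widehat\one=(\one,\zero)\in\R^m,
\]
where $\widehat\one$ has $n$ ones. For $d=0$ we have $\J_h=\J$.

\begin{proposition}\label{prop:J}
The following hold for every $h$.
\begin{itemize}
\item[{\rm(i)}] ${\sf det}(sI-\J_h)=q(s)\big(s^d-\sum_{k=1}^dh_ks^{k-1}\big)$.
\item[{\rm(ii)}] $\widehat\beta e^{\J_ht}\widehat\one^\top=1-F(t)$ and
$q(\J_h)\widehat\one^\top=\zero$.
\item[{\rm(iii)}] The vectors $b_k=\widehat\beta\J_h^k$, $0\le k<m$, do not depend on $h$
and form a basis of $\R^m$.
\end{itemize}
\end{proposition}

\begin{proof}
Parts (i) and (ii) follow from the block triangular form. For (iii), note that
$(x,y)\J_h=(x\J,(x\gamma^\top)e_1+y{\cal H})$. Thus the first block of $b_k$ is $\beta\J^k$,
and the second block vanishes for $k<n$. By induction on $j$, for $0\le j<d$ the second
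block of $b_{n+j}$ is $e_{j+1}$ plus a combination of $e_1,\ldots,e_j$ that does not involve $h$.
\end{proof}

\begin{theorem}\label{thm:iff}
Let $m\ge n$. The LST \eqref{lst} has an $m$-order PH representation if and only if there
exist $P,A\in\R^{m\times m}$ and $h\in\R^{m-n}$ such that
\begin{equation}\label{sys}
\left\{\begin{array}{l}
PA=\J_hP;\\
P\one^\top=\widehat\one^\top,\quad \widehat\beta P\ge\zero;\\
A\one^\top\le\zero,\quad a_{ij}\ge0\ \mbox{ for } i\ne j .
\end{array}\right.
\end{equation}
For any $\xi>0$, the equivalence persists if $a_{ii}\ge-\xi$ is required on both sides.
A solution gives a representation with $\alpha=\widehat\beta P$, once each row $i$ of $A$ that
is unreachable from $\alpha$ has been replaced by $-\xi e_i$.
\end{theorem}

\begin{proof}
We begin with the necessity. Let $(\alpha,A)$ be a representation. Since $q(s)$ divides
${\sf det}(sI-A)$, Proposition \ref{prop:J}(i) provides an $h$ for which $\J_h$ and $A$ have
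the same characteristic polynomial. Define $P$ by $b_kP=\alpha A^k$ for $0\le k<m$. By the
Cayley--Hamilton theorem, also $\widehat\beta\J_h^mP=\alpha A^m$. So for $0\le k<m$,
\[
b_kPA=\alpha A^{k+1}=b_k\J_hP,\qquad
b_kP\one^\top=\alpha A^k\one^\top=(1-F)^{(k)}(0)=b_k\widehat\one^\top .
\]
The $b_k$ form a basis and $\widehat\beta P=\alpha$, so \eqref{sys} holds.

For the sufficiency, let $\alpha=\widehat\beta P\ge\zero$. Then
$\alpha e^{At}\one^\top=\widehat\beta e^{\J_ht}P\one^\top=1-F(t)$, and in particular
$\alpha\one^\top=1$. If state $i$ is reachable from $\alpha$, then $(\alpha e^A)_i>0$ and
$(\alpha e^A)_i\,e_ie^{At}\one^\top\le1-F(1+t)\to0$. Replacing the unreachable rows does not
change $\alpha e^{At}$. After the replacement $e^{At}\one^\top\to\zero$, so $A$ is nonsingular.
\end{proof}

For $m=n$, every representation satisfies $a_{ii}\ge{\sf tr}(A)={\sf tr}(\J)$. The case
$m=n$, $\xi=-{\sf tr}(\J)$ is therefore the equivalence in \cite[Theorem 1]{lyz}.

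For $m>n$, two simplifications of \eqref{sys} suggest themselves. One is to set the last $d$
rows of $P$ to zero. This leaves the system of \cite{lyz} with an $n\times m$ matrix $P_1$, and
then $\alpha q(A)=\beta q(\J)P_1=\zero$. The other is to require that $P$ be nonsingular, as it
is for $m=n$. Then $q(A)\one^\top=P^{-1}q(\J_h)\widehat\one^\top=\zero$. Both simplifications
yield only one-sided representations. Section \ref{sec:growth} shows how much they lose.

\subsection{The Optimization Problem}

Fix $\xi>0$, let ${\cal F}(A,h,P)=\|PA-\J_hP\|_F^2$, and consider
\[
({\bf OP}_m):\quad \min {\cal F}(A,h,P)\quad{\sf s.t.}\quad
\left\{\begin{array}{l}
P\one^\top=\widehat\one^\top,\quad\widehat\beta P\ge\zero;\\
A\one^\top\le\zero,\quad a_{ii}\ge-\xi,\quad a_{ij}\ge0\ (i\ne j);\\
|h_k|\le(1+2\xi)^d\quad(1\le k\le d).
\end{array}\right.
\]
The constraints are consistent, since $P=\widehat\one^\top e_1$ satisfies the first line.
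Starting from any feasible $(A^0,h^0)$, the {\bf AM} algorithm takes $P^l$ to minimize
${\cal F}(A^l,h^l,\cdot)$, and then $(A^{l+1},h^{l+1})$ to minimize ${\cal F}(\cdot,\cdot,P^l)$.
Both steps are convex quadratic programs.

\begin{theorem}\label{thm:am}
The minimum in $({\bf OP}_m)$ is attained. It is zero if and only if \eqref{lst} has an
$m$-order PH representation with all $a_{ii}\ge-\xi$. The {\bf AM} iterates are well defined
and bounded, their objective values converge, and each of their limit points is a critical
point of $({\bf OP}_m)$.
\end{theorem}

\begin{proof}
The feasible pairs $(A,h)$ form a compact set. Let $R=PA-\J_hP$. The vector $b_0P$ is a
probability vector, and $b_{k+1}P=(b_kP)A-b_kR$ for $k<m-1$. By Proposition \ref{prop:J}(iii),
a bound on $R$ thus gives a bound on $P$. So the feasible sublevel sets of ${\cal F}$ are
compact. Hence all minima are attained and the iterates are bounded.

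The eigenvalues of a feasible $A$ have modulus at most $2\xi$. The vector $h$ chosen in the proof
of Theorem \ref{thm:iff} is therefore feasible, and that theorem gives the second assertion.

The objective values decrease to a limit ${\cal F}_\infty$. For all feasible $(A,h)$ and $P$, we
have ${\cal F}(A^l,h^l,P)\ge{\cal F}_\infty$ and ${\cal F}(A,h,P^l)\ge{\cal F}_\infty$. A limit
point has value ${\cal F}_\infty$, so it minimizes ${\cal F}$ in each block separately. The
feasible set is a product of two convex sets, so all feasible directional derivatives at that
point are nonnegative. This is the usual two-block argument, compare \cite{grippo}.
\end{proof}

\section{Growth of the Minimal Order}\label{sec:growth}

We now ask for which $m$ the system \eqref{sys} is solvable. Let $f_0$ be a regular probability
density with at least one zero in $(0,\infty)$, and let $r$ be the least multiplicity of these
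zeros. Let $g$ be any PH density. By ({\bf F1}),
\begin{equation}\label{mix}
f_\delta=(1-\delta)f_0+\delta g
\end{equation}
is a PH density for $0<\delta\le1$, while $f_0$ is not.

\begin{theorem}\label{thm:main}
There are $c,C,\delta_0>0$, depending only on $f_0$ and $g$, such that the following hold for
$0<\delta\le\delta_0$.
\begin{itemize}
\item[{\rm(i)}] The order of $f_\delta$ lies between $c\,\delta^{-1/r}$ and $C\delta^{-1/r}$.
That is, the system \eqref{sys} for $f_\delta$ has no solution if $m<c\,\delta^{-1/r}$, and has a
solution if $m\ge C\delta^{-1/r}$.
\item[{\rm(ii)}] The least order of a one-sided representation of $f_\delta$ lies between
$c\,\delta^{-2/r}$ and $C\delta^{-2/r}$.
\item[{\rm(iii)}] If all exponents of $f_0$ and $g$ are real, the least order of a triangular
representation of $f_\delta$ lies between $c\,\delta^{-2/r}$ and $C\delta^{-2/r}$.
\end{itemize}
\end{theorem}

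The proof occupies the rest of this section.

\subsection{Some Properties of Positive Realizations}

It is convenient to drop normalization. A {\it positive realization} of size $m$ of a function
$\phi$ is an expression $\phi(t)=ue^{Bt}v^\top$ with $u,v\in\R^m$ nonnegative and $B$ Metzler. The
entries of $e^{Bt}v^\top$ are its {\it state functions}. Let $\nu(\phi)$ be the least size, with
$\nu(0)=0$, and $\nu(\phi)=\infty$ if there is no positive realization. The proofs of the next four
lemmas are in the Appendix.

\begin{lemma}\label{lem:calc}
Let $\phi$ and $\psi$ be exponential polynomials.
\begin{itemize}
\item[{\rm(i)}] A positive realization of size $m$ of a probability density yields a PH
representation of order at most $m$. Its state densities are multiples of state functions, and it is
triangular if $B$ is. In particular, the order of a PH density $f$ is $\nu(f)$.
\item[{\rm(ii)}] $\nu(\phi+\psi)\le\nu(\phi)+\nu(\psi)$, $\nu(\phi\psi)\le\nu(\phi)\nu(\psi)$, and
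$\nu(ae^{\lambda t}\phi)=\nu(\phi)$ for $a>0$ and real $\lambda$.
\item[{\rm(iii)}] Let $\tau>0$, $\rho\ge0$, $k\ge1$ and $U=1+\tau D$. If $U^j\phi(0)\ge0$ for
$0\le j<k$, then
\[
\nu(\phi)\le k+\nu\big((U^k-\rho)\phi\big).
\]
The $k$ added states have the state functions $U^j\phi$. For $\rho=0$ they preserve triangularity.
\item[{\rm(iv)}] Each $\phi\in\Z_\infty$ has a positive realization with state functions in
$V(\phi)$. If its exponents are real, it also has a triangular one.
\end{itemize}
\end{lemma}

The next two lemmas will verify the sign conditions in part (iii). For an entire function $W$, the
operator $W(D)$ is defined on $V(\phi)$ by its power series. In particular $e^{aD}\phi=\phi(a+\cdot)$.

\begin{lemma}\label{lem:deriv}
Let $\phi\ne0$ be an exponential polynomial that is nonnegative on a compact interval, and whose zeros
in that interval have multiplicity at least $N$. Then on that interval
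\[
|\phi^{(k)}|\le(C\eps^{-1/N})^k(\phi+\eps)\qquad\mbox{for all } k\ge1,\ 0<\eps\le1 .
\]
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $\phi$ be an exponential polynomial, $K>0$, and $t$ a point at which
$|\phi^{(k)}(t)|\le K^k\phi(t)$ for all $k\ge1$. Let $W$ be entire with real Taylor coefficients,
$W(0)=1$, and $|W(z)|\le3$ for $|z|\le4K$. Then $W(D)\phi(t)\ge0$.
\end{lemma}

A {\it trigonometric polynomial} is a real-valued finite sum $\psi(x)=\sum_ac_ae^{\imath ax}$ over
integers $a$. Its norm $\|\psi\|=\sum_a|c_a|$ is invariant under translations.

\begin{lemma}\label{lem:trig}
We have $\nu(e^t\pm1)\le2$. If $\psi$ is a trigonometric polynomial, $\omega\ge2\pi$ and
$a\ge3\|\psi\|$, then $\nu(\psi(\omega t)+ae^t)\le C\omega$, where $C$ depends only on the degree
of $\psi$.
\end{lemma}

\subsection{Constructions and Upper Bounds}

The first construction is a single Erlang chain, as in \cite{maier,horvath}, with an estimate of
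its length.

\begin{proposition}\label{prop:erlang}
Let $\phi\in\Z_N$ and $\psi\in\Z_\infty$. Then $\nu(\phi+\eps\psi)\le C\eps^{-2/N}$ for
$0<\eps\le1$. A realization of this size can be chosen with state functions in $V(\phi)+V(\psi)$.
If all exponents are real, one can also be chosen triangular.
\end{proposition}

\begin{proof}
Fix $T>0$ larger than all zeros of $\phi$ in $(0,\infty)$. Let $\tau=T/k$ and $U=1+\tau D$, with $k$
to be chosen. Let $\chi$ denote either $\phi$ or $\psi$.

{\it The start of the chain.} Let $\chi^{(a)}(0)>0$ be the first nonzero derivative at $0$. Then
$|\chi^{(a+i)}(0)|\le C^i\chi^{(a)}(0)$ for $i\ge1$. The number
$U^j\chi(0)=\sum_i\binom ji\tau^i\chi^{(i)}(0)$ is zero for $j<a$. For $j\ge a$, the inequality
$\binom j{a+i}\le\binom ja j^i/i!$ gives
\[
U^j\chi(0)\ge\binom ja\tau^a\chi^{(a)}(0)\big(2-e^{Cj\tau}\big).
\]
So there is a $t_*\in(0,T)$, independent of $k$ and $\eps$, such that
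$U^j(\phi+\eps\psi)(0)\ge0$ whenever $j\tau\le t_*$.

{\it The middle of the chain.} As $\psi$ is bounded away from zero on $[t_*,T]$, Lemma
\ref{lem:deriv} shows that $\phi+\eps\psi$ satisfies the hypothesis of Lemma \ref{lem:mult} on
this interval, with $K=C\eps^{-1/N}$. We have
\[
U^j(\phi+\eps\psi)(0)=W(D)(\phi+\eps\psi)(j\tau),\qquad W(z)=\big((1+\tau z)e^{-\tau z}\big)^j .
\]
Since $|1+z|^2\le\exp(2{\sf Re}(z)+|z|^2)$, we get $|W(z)|\le\exp(8T^2K^2/k)$ for $|z|\le4K$ and
$j\le k$. If $k\ge8T^2K^2$, Lemma \ref{lem:mult} gives $U^j(\phi+\eps\psi)(0)\ge0$ for
$t_*\le j\tau\le T$.

{\it The end of the chain.} Let the leading term of $\chi$ be a multiple of $t^be^{\lambda t}$. Then
$\chi(T+t)\ge c(1+t)^be^{\lambda t}$ for $t\ge0$, and every element of $V(\chi)$ is
$O((1+t)^be^{\lambda t})$. Hence a neighborhood of $\chi(T+\cdot)$ in $V(\chi)$ lies in $\Z_\infty$.
Choose a simplex in this neighborhood that contains $\chi(T+\cdot)$ in its interior. Its vertices have
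realizations by Lemma \ref{lem:calc}(iv). Their direct sum, suitably weighted, realizes any point of
the simplex. Since $U^k\chi=(1+TD/k)^k\chi\to\chi(T+\cdot)$, there is a $k_0$ such that
$\nu(U^k\chi)\le C$ for all $k\ge k_0$ and both choices of $\chi$.

Take $k=\lceil\max\{k_0,8T^2K^2\}\rceil$ and apply Lemma \ref{lem:calc}(iii) with $\rho=0$. The last
two assertions follow by using the corresponding realizations of the vertices in Lemma
\ref{lem:calc}(iv).
\end{proof}

For an oscillation of frequency $\omega$, the estimate above would give a chain whose length is
proportional to $\omega^2$. A feedback loop reuses the same states in every period, which makes the
cost linear in $\omega$. We put $\ell$ loops in series, so that the term which must be added is only
of size $2^{-\ell}$.

\begin{proposition}\label{prop:loop}
Let $\Psi\ne0$ be a nonnegative trigonometric polynomial whose real zeros have multiplicity at least
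$N$, and let $C_1=9\|\Psi\|+10$. There is a $C$ such that, for all $\omega\ge2\pi$, all real $\theta$,
all integers $\ell\ge1$ and $\eps=2^{-\ell}$,
\[
\nu\big(\Psi(\omega t+\theta)+C_1\eps e^t\big)\le C\,\omega\,\ell^2\eps^{-2/N}.
\]
\end{proposition}

\begin{proof}
Put $\psi(x)=\Psi(x+\theta)+\eps$. By Lemma \ref{lem:deriv} and periodicity, $|\psi^{(i)}|\le K^i\psi$
on $\R$ for all $i\ge1$, where $K=C\eps^{-1/N}$. We may assume $K\ge1+\deg\Psi$. Set
\[
k=\lceil128\pi\omega\ell K^2\rceil,\qquad \eta=2\pi/\omega\le1,\qquad \tau=\eta/k,\qquad
\sigma=\omega\tau=2\pi/k,
\]
and define $U=1+\tau D$ and $Q=\big(U^k-(1-\eta)\big)/\eta$.

The operator $Q$ multiplies $e^t$ by $1+((1+\tau)^k-1)/\eta\ge2$. Let
$\Gamma(z)=(1+\sigma z)e^{-\sigma z}$. For an integer $a$, the operator $U$ multiplies
$e^{\imath a\omega t}$ by $e^{\imath a\sigma}\Gamma(\imath a)$. Because $k\sigma=2\pi$, the operator
$U^k$ multiplies it by $\Gamma(\imath a)^k$. Consequently
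\begin{equation}\label{loop}
U^jQ^l[\psi(\omega t)]=\big(W_{j,l}(D)\psi\big)(\omega t+j\sigma),\qquad
W_{j,l}=\Gamma^j\Big(1+\frac{\Gamma^k-1}{\eta}\Big)^l .
\end{equation}
For $|z|\le4K$ we have $k|\sigma z|^2\le64\pi^2K^2/k\le\eta/(4\ell)$. In particular
$|\sigma z|\le1/2$, so $|\log(1+\sigma z)-\sigma z|\le|\sigma z|^2$. Thus $|\Gamma^j|\le e^{1/4}$ for
$0\le j\le k$, and $|\Gamma^k-1|\le e^{\eta/(4\ell)}-1\le\eta/(2\ell)$. It follows that
\begin{equation}\label{Wbound}
|W_{j,l}(z)|\le e^{3/4}<3\qquad(|z|\le4K,\ 0\le j\le k,\ 0\le l\le\ell).
\end{equation}

Let $\phi(t)=\psi(\omega t)+9\eps\|\psi\|e^t$. By \eqref{loop}, \eqref{Wbound} and Lemma
\ref{lem:mult}, we have $U^jQ^l\phi(0)\ge0$ for all these $j$ and $l$. Applying Lemma
\ref{lem:calc}(iii) $\ell$ times with $\rho=1-\eta$ gives $\nu(\phi)\le\ell k+\nu(Q^\ell\phi)$.
Moreover,
\[
Q^\ell\phi=\widetilde\psi(\omega t)+ae^t,\qquad \widetilde\psi=W_{0,\ell}(D)\psi,\qquad
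a\ge2^\ell\cdot9\eps\|\psi\|=9\|\psi\| .
\]
Since $\deg\psi\le K$, \eqref{Wbound} gives $\|\widetilde\psi\|\le3\|\psi\|$. Hence
$\nu(Q^\ell\phi)\le C\omega$ by Lemma \ref{lem:trig}. Finally, the function in the statement is the sum
of $\phi$, $\eps(e^t-1)$ and a nonnegative multiple of $e^t$.
\end{proof}

Both propositions are cheap when $N$ is large. The key step is to write a function with a zero of low
multiplicity as a sum of periodic functions with zeros of high multiplicity, plus a small remainder.
The factor $u$ below will serve to separate different zeros.

\begin{proposition}\label{prop:dyadic}
Let $r\ge2$ and $N\ge8(r+1)$ be even. There is a nonnegative trigonometric polynomial
$\Phi=\Phi_{r,N}$, with $\Phi(x)=x^r+O(x^N)$ at $0$, that has the following property. For all
$u\in\Z_N$, $b\in\Z_\infty$ and real $t_0$, there is a $C$ such that
\[
\nu\Big(u(t)\,\Phi\big(2\pi(t-t_0)\big)+\delta\,\big(u(t)+b(t)\big)e^t\Big)\le C\delta^{-1/r}
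\qquad(0<\delta\le1).
\]
\end{proposition}

\begin{proof}
For $0\le s\le1$, write $(2\arcsin s)^r=\sum_{j\ge r/2}a_js^{2j}$. All $a_j$ are positive. Define
\[
\Phi(x)=\sum_{r/2\le j<N/2}a_j\sin^{2j}(x/2),\qquad \Psi(x)=\Phi(x)-2^{-r}\Phi(2x).
\]
Then $\Phi(x)=x^r-ax^N+O(x^{N+2})$ with $a>0$, so $\Psi$ has a zero of multiplicity $N$ at $0$. For
$0<x\le\pi$ and $s=\sin(x/2)$,
\[
\frac{x^r}{\Phi(x)}=1+\frac{\sum_{j\ge N/2}a_js^{2j-N}}{\sum_{r/2\le j<N/2}a_js^{2j-N}},
\]
which increases strictly with $x$. On $[\pi,2\pi]$ the function $\Phi$ itself decreases strictly. So
$\Phi(x)/x^r$ decreases strictly on $(0,2\pi]$, and hence $\Psi>0$ on $(0,\pi]$. Being even and
$2\pi$-periodic, $\Psi$ satisfies the hypotheses of Proposition \ref{prop:loop}.

Let $x=2\pi(t-t_0)$. For every integer $J\ge0$, telescoping gives
\begin{equation}\label{tele}
\Phi(x)=2^{-rJ}\Phi(2^Jx)+\sum_{j=0}^{J-1}2^{-rj}\Psi(2^jx).
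\end{equation}
For $0\le j<J$ put $i=J-j$, $\eps_j=2^{-(r+1)i}$ and $\psi_j(t)=\Psi(2^jx)$. Then
\begin{equation}\label{level}
u\psi_j+C_1\eps_j(u+b)e^t
=(u+\eps_jb)(\psi_j+C_1\eps_je^t)+\eps_jb\big((1-\eps_j)C_1e^t-\psi_j\big).
\end{equation}
Apply Propositions \ref{prop:erlang} and \ref{prop:loop} to the two factors of the first product, with
$\omega=2\pi2^j$ and $\ell=(r+1)i$. Since $(1-\eps_j)C_1\ge3\|\Psi\|$, Lemma \ref{lem:trig} applies to
the last factor of the second product. By Lemma \ref{lem:calc}(ii) and $4(r+1)/N\le1/2$, the function
\eqref{level} has a realization of size at most
\[
C\,2^ji^2\eps_j^{-4/N}+C\,2^j\le C\,2^Ji^22^{-i/2}.
\]
For the remaining term put $\psi_J(t)=\Phi(2^Jx)$ and $C_2=3\|\Phi\|$. Then
\begin{equation}\label{top}
u\psi_J+2C_2(u+b)e^t=(u+b)(C_2e^t+\psi_J)+b\,(C_2e^t-\psi_J).
\end{equation}
As $u+b$ and $b$ lie in $\Z_\infty$, Lemma \ref{lem:trig} gives this function a realization of size at
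most $C2^J$.

Add the functions \eqref{level} and \eqref{top} with the weights in \eqref{tele}. We have
$2^{-rj}\eps_j=2^{-rJ}2^{-i}$ and $\sum_ii^22^{-i/2}<\infty$. Therefore
\[
\nu\big(u\,\Phi(x)+\delta_J(u+b)e^t\big)\le C2^J\qquad\mbox{for some }\ 0<\delta_J\le(C_1+2C_2)2^{-rJ}.
\]
Take the least $J$ with $(C_1+2C_2)2^{-rJ}\le\delta$, so that $2^J\le C\delta^{-1/r}$. Adding
$(\delta-\delta_J)(u+b)e^t$ costs a bounded number of further states.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
The density $f_\delta$ is a multiple of $f_0+\frac{\delta}{1-\delta}g$. By Lemma \ref{lem:calc}(i), it
suffices to realize $f_0+\delta g$ for small $\delta$.

For (ii) and (iii), apply Proposition \ref{prop:erlang} with $N=r$. For each exponent, the highest
coefficient in $f_0+\delta g$ cancels for at most one value of $\delta$. Hence
$V(f_0+\delta g)=V(f_0)+V(g)$ for small $\delta$, and a realization with state functions in this space
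gives a one-sided representation.

For (i), let $t_1,\ldots,t_k$ be the zeros of $f_0$ in $(0,\infty)$, with multiplicities $r_i\ge r$. Put
\[
N=8\big(1+\max_ir_i\big),\qquad \Phi_i(t)=\Phi_{r_i,N}\big(2\pi(t-t_i)\big),\qquad
b(t)=t^ae^{-\Lambda t}.
\]
Here the integer $a$ is at least the orders of vanishing of $f_0$ and $g$ at $0$, and
$1-\Lambda<\min\{\lambda(f_0),\lambda(g)\}$. The quotient $f_0/(b\Phi_i)$ is analytic and positive near
$t_i$. By Hermite interpolation in the variable $e^{-t}$, there is a real polynomial $H_i$ with
\[
H_i(e^{-t})=\Big(\frac{f_0(t)}{b(t)\Phi_i(t)}\Big)^{1/(2N)}+O\big((t-t_i)^N\big),\qquad
H_i(e^{-t_j})=0\quad(j\ne i).
\]
Define
\[
\chi(t)=\frac{b(t)}{f_0(t)}\sum_{i=1}^kH_i(e^{-t})^{2N}\Phi_i(t),\qquad
Z(t)=\prod_{j=1}^k(e^{-t}-e^{-t_j})^N .
\]
Since $2N-r_j\ge N$, we have $\chi=1+O((t-t_j)^N)$ at each $t_j$. By the choice of $b$, the nonnegative
function $\chi$ is bounded on $(0,\infty)$. Also $0\le Z<1$ there, and $Z$ is bounded away from zero
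outside any neighborhood of the $t_j$. Hence $\chi\le1+(L-1)Z$ on $(0,\infty)$ for some integer
$L\ge1$, and so $\chi(1-Z)^L\le e^{-Z}$. Set
\[
u_i=b\,H_i(e^{-t})^{2N}(1-Z)^L,\qquad
\phi=f_0-\sum_{i=1}^ku_i\Phi_i=f_0\big(1-\chi(1-Z)^L\big).
\]

Each $u_i$ is nonzero, is nonnegative on $[0,\infty)$, and has real exponents. Its positive zeros have
multiplicity at least $2N$. Thus $u_i\in\Z_N$. The exponential polynomial $\phi$ is positive on
$(0,\infty)$ except at the $t_j$, where it vanishes to order at least $N$. It has the same leading term
as $f_0$, because the exponents of $u_i\Phi_i$ have real part at most $-\Lambda$. Thus $\phi\in\Z_N$.

Let $v=e^t\sum_i(u_i+b)$. The exponents of $v$ are smaller than $\lambda(g)$, and $v/g$ is bounded on
$(0,\infty)$. So $g-\kappa v\in\Z_\infty$ for some fixed $\kappa\in(0,1]$. Now
\[
f_0+\delta g=\sum_{i=1}^k\Big[u_i\Phi_i+\kappa\delta(u_i+b)e^t\Big]
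+\Big[\phi+\delta(g-\kappa v)\Big].
\]
Propositions \ref{prop:dyadic} and \ref{prop:erlang} give
$\nu(f_0+\delta g)\le\sum_iC\delta^{-1/r_i}+C\delta^{-2/N}\le C\delta^{-1/r}$.
\end{proof}

\subsection{Lower Bounds}

Throughout this subsection, $t_0>0$ is a zero of $f_0$ of multiplicity $r$, $w=\delta^{1/r}$, and
$\delta$ is small.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}{\rm(i)} and {\rm(iii)}]
As $\delta\to0$, the function $w^{-r}f_\delta(t_0+wx)$ converges, together with its derivatives, to
$\varphi(x)=ax^r+g(t_0)$, where $a>0$. Fix $x>0$ so large that $(\log\varphi)''(x)<0$. At
$t=t_0+wx$ we then have
\begin{equation}\label{logder}
(\log f_\delta)'(t)\ge c/w,\qquad (\log f_\delta)''(t)\le-c/w^2 .
\end{equation}
If $f_\delta$ has an $m$-order representation, ({\bf F3}) gives $(\log f_\delta)'(t)\le(m-1)/t$. Hence
$m\ge c/w$.

If the representation is triangular, $f_\delta$ is a mixture of convolutions of at most $m$ exponential
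densities. The convolution with rates $\mu_1,\ldots,\mu_k$ is a positive multiple of
$t^{k-1}\int\exp(-t\sum_i\mu_is_i)\,{\sf d}s$, the integral being over the standard simplex. After division by
$t^{m-1}$ it is log-convex, since $t^{k-m}$ is log-convex and log-convexity is preserved by products and
mixtures. So $f_\delta(t)/t^{m-1}$ is log-convex, that is, $(\log f_\delta)''(t)\ge-(m-1)/t^2$. By
\eqref{logder}, $m\ge c/w^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:main}{\rm(ii)}]
Let $(\alpha,A)$ be a one-sided $m$-order representation of $f_\delta$, and let $q$ be the denominator
of the LST of $f_\delta$. No constant below depends on $m$, $\alpha$, $A$ or $\delta$.

{\it Step 1: time reversal.} Suppose that $\alpha q(A)=\zero$. This remains true after deleting the
unreachable states, and then $\mu=-\alpha A^{-1}$ is strictly positive. With $G={\sf diag}(\mu)$, put
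$A^*=G^{-1}A^\top G$ and $\alpha^*=-\one A^\top G$. Then
\[
A^*\one^\top=-G^{-1}\alpha^\top\le\zero,\qquad
\alpha^*e^{A^*t}\one^\top=\alpha e^{At}\one^\top,\qquad
q(A^*)\one^\top=G^{-1}(\mu q(A))^\top=\zero .
\]
So we may assume that $q(A)\one^\top=\zero$. The state densities $y_1,\ldots,y_m$ then belong to the
fixed space $V=V(f_0)+V(g)$. Give $V$ a Euclidean norm $\|\cdot\|_V$. The $y_i$ have $L^1(0,\infty)$-norm
one, so $\|y_i\|_V\le C$.

{\it Step 2: a martingale.} Let $X_t$ be the Markov chain, let $y_{m+1}=0$ for the absorbing state, and
let $T=t_0/2$. Define
\[
Y_t(x)=y_{X_t}(t_0-t+x),\qquad M_t=Y_t^{(r-1)}(0),\qquad \widetilde M_t=Y_t^{(r)}(0)\qquad(0\le t\le T).
\]
Since $\sum_j(e^{As})_{ij}y_j(x)=y_i(x+s)$, the process $Y_t$ is a $V$-valued martingale. It satisfies
$\|Y_t\|_V\le C$ and $\E Y_t=f_\delta(t_0+\cdot)$. We claim that
\begin{equation}\label{MT}
\E M_T^2\le Cw^2 .
\end{equation}
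Let $S=1+w^{-r}\sum_{k=0}^{r-1}Y_T(kw)\ge1$. Then $\E S\le C$, because $f_\delta(t_0+kw)\le Cw^r$. The
Taylor polynomial $\sum_{k<r}p_kx^k$ of $Y_T$ differs from $Y_T$ by at most $C|x|^r$ on $[-T,T]$. Its
values at $0,w,\ldots,(r-1)w$ are therefore at most $CSw^r$ in modulus, and Lagrange interpolation gives
$|p_k|\le CSw^{r-k}$. Put $x=w\sqrt S\ge w$. If $x\le T$, then $Y_T(\pm x)\ge0$. As $r-1$ is odd, one of
these two inequalities yields
\[
|p_{r-1}|x^{r-1}\le Cx^r+C\sum_{k\le r-2}Sw^{r-k}x^k\le Cx^r .
\]
So $|M_T|\le Cx$. If $x>T$, the same bound holds because $M_T$ is bounded. Thus $M_T^2\le CSw^2$, which
proves \eqref{MT}.

{\it Step 3: choice of a path.} Let $\kappa=f_0^{(r)}(t_0)/3>0$. Then $\E\widetilde M_0\ge2\kappa$ and
$|\widetilde M_t|\le C$. Stop $\widetilde M$ at the first time when it is at most $\kappa$. Optional stopping
shows that, with probability at least $\kappa/C$,
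\begin{equation}\label{good1}
\widetilde M_t>\kappa\qquad\mbox{for all } 0\le t\le T .
\end{equation}
Write $\Delta$ for the jump of a process. For a square integrable martingale, the expected sum of the
squared jumps is at most the terminal second moment. By \eqref{MT} and Doob's inequality, the random variable
\begin{equation}\label{good2}
w^{-2}\sup_{t\le T}M_t^2+w^{-2}\sum_{0<t\le T}(\Delta M_t)^2+\sum_{0<t\le T}\|\Delta Y_t\|_V^2
\end{equation}
has mean at most $C$. By Markov's inequality, there is a path with finitely many jumps on which
\eqref{good1} holds and \eqref{good2} is at most a larger constant $C$. Fix such a path.

{\it Step 4: counting.} By \eqref{good1} and the bound on $Y_t$, there is a constant $x_*>0$ such that
$Y_t^{(r)}\ge\kappa/2$ on $[-x_*,x_*]$. Since $|M_t|\le Cw$, the function $Y_t^{(r-1)}$ has exactly one zero
$x_t$ in this interval, and $|x_t|\le Cw\le x_*/2$. Put $\theta_t=t_0-t+x_t\in[0,2t_0]$.

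If $X_t=i$, then $\theta_t$ is a zero of $y_i^{(r-1)}$, and this function is strictly increasing within
distance $x_*/2$ of $\theta_t$. So each state accounts for at most $C$ values of $\theta_t$, and there are at
most $Cm$ values in all. Between jumps, $\theta_t$ is continuous and hence constant. Moreover
$\theta_0-\theta_T\ge T-Cw\ge T/2$. The values of $\theta_t$ cut $[\theta_T,\theta_0]$ into at most $Cm$ gaps.
Assign each gap to a jump that crosses it. The square of a jump is at least the sum of the squared lengths of
its gaps, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{gaps}
\sum_{0<t\le T}(\Delta\theta_t)^2\ge c/m .
\end{equation}
On the other hand, at a jump we have $Y_{t-}^{(r-1)}(x_{t-})=0=Y_t^{(r-1)}(x_t)$. Hence
\[
\tfrac\kappa2|\Delta\theta_t|\le\big|Y_t^{(r-1)}(x_{t-})\big|
=\big|(\Delta Y_t)^{(r-1)}(x_{t-})\big|\le|\Delta M_t|+Cw\|\Delta Y_t\|_V .
\]
By the bound on \eqref{good2}, the sum in \eqref{gaps} is at most $Cw^2$. Therefore $m\ge c/w^2$, and the
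proof of Theorem \ref{thm:main} is complete.
\end{proof}

\section{Discrete-time PH Representations of Arbitrary Order}\label{sec:discrete}

Let ${\cal G}(z)$ be the rational generating function of a distribution on the positive integers. A pair
$(\alpha,\widetilde A)$ is a discrete-time PH representation of ${\cal G}(z)$ exactly when
$(\alpha,\widetilde A-I)$ is a continuous-time representation of ${\cal G}(1/(s+1))$ with diagonal entries at
least $-1$. This is the substitution of \cite[Theorem 3]{lyz}, and it does not depend on the order.
Theorems \ref{thm:iff} and \ref{thm:am} with $\xi=1$ thus cover discrete-time representations of every
order, and here the bound $\xi$ involves no loss of generality.

The quadratic gap carries over as well. A positive realization of a transfer function is an expression
$H(z)=u(zI-\widetilde A)^{-1}v^\top$ with $u,\widetilde A,v$ nonnegative. Following \cite{czaja}, it is
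{\it cone-generated} if there are a minimal real realization $(u_0,A_0,v_0)$ and a matrix $M$ with
$A_0M=M\widetilde A$, $u=u_0M$ and $Mv^\top=v_0^\top$.

\begin{theorem}\label{thm:discrete}
Let ${\cal L}_\delta$ be the LST of \eqref{mix}, where $0<\delta\le\delta_0$. For all sufficiently large
$\xi$, depending on $\delta$, the transfer function $H(z)={\cal L}_\delta(\xi(z-1))$ has a positive
realization of dimension at most $C\delta^{-1/r}$, while each of its cone-generated realizations has
dimension at least $c\,\delta^{-2/r}$.
\end{theorem}

\begin{proof}
Let $(\alpha,A)$ be a minimal PH representation of $f_\delta$, and let $\xi\ge\max_i|a_{ii}|$. Then
$u=\alpha$, $\widetilde A=I+A/\xi$ and $v^\top=-A\one^\top/\xi$ realize $H$. Conversely, a positive
realization of $H$ gives $f_\delta(t)=\xi ve^{Bt}u^\top$ with the Metzler matrix
$B=\xi(\widetilde A^\top-I)$. If it is cone-generated and $q$ is the denominator of ${\cal L}_\delta$, then
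$u\,q(B^\top)=u_0\,q(\xi(A_0-I))M=\zero$. The state functions thus lie in $V(f_\delta)$, and Lemma
\ref{lem:calc}(i) yields a one-sided representation. Both bounds now follow from Theorem \ref{thm:main}.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows that the gap occurs in algebraic degree three, with a single real pole.

\begin{example}
Take $f_0(t)=(t-1)^2e^{-t}$ and $g(t)=e^{-t}$, so that $r=2$ and
\[
f_\delta(t)=\big((1-\delta)(t-1)^2+\delta\big)e^{-t}.
\]
The order grows like $\delta^{-1/2}$. The best triangular representation and the best one-sided
representation both have size of order $\delta^{-1}$. Hence, for small $\delta$, every minimal chain contains a
cycle. In every solution of \eqref{sys} of minimal order, $P$ is singular and its last $m-3$ rows are not all
zero. By Theorem \ref{thm:discrete}, cone-generated realizations can be quadratically larger than minimal ones
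for third-order transfer functions with a single positive pole. \hfill$\Box$
\end{example}

The second example explains why $\xi$ is a parameter in Theorem \ref{thm:am}. Already for $m=n+1$, no bound
on the rates can be read off from the poles.

\begin{example}
For $a>0$, let $f$ be the density proportional to $\phi(t)e^{-t}$, where $\phi(t)=(t-a)^2+a^2$. Its LST has
denominator $(s+1)^3$. Since $(1+aD)\phi=t^2$, Lemma \ref{lem:calc} gives a $4$-order representation. Any
representation with $a_{ii}\ge-\xi$ satisfies $f'(0)+\xi f(0)=\alpha(A+\xi I)(-A\one^\top)\ge0$. This forces
$\xi\ge1+1/a$, which is unbounded as $a\to0$. \hfill$\Box$
\end{example}

\section{Concluding Remarks}\label{sec:conclude}

We have extended the condition of \cite{lyz}, and the convergence of the {\bf AM} algorithm, from the
algebraic degree to every order. Along the mixtures \eqref{mix}, the least feasible order grows like
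$\delta^{-1/r}$. The steepest increase bound is therefore sharp there up to a constant factor, and attaining it
requires representations that are neither one-sided nor triangular.

Some limitations remain. As in \cite{lyz}, the {\bf AM} algorithm is only guaranteed to approach critical
points. The constants in Theorem \ref{thm:main} depend on $f_0$ and $g$, and we have not tried to make them
small. We do not know whether $\delta^{1/r}\nu(f_\delta)$ converges. Nor do we know whether the rate
$\delta^{-1/r}$ can be attained by generators with only real eigenvalues when the poles are real.

\appendix

\section{Proof of Lemma \ref{lem:calc}}

\begin{proof}
(i) Let $f(t)=ue^{Bt}v^\top$. In the graph of $B$, delete the indices that lie on no path from the support of
$u$ to the support of $v$. This changes neither $f$ nor the remaining state functions $y_i$. Now $y_i\ne0$,
$(ue^B)_i>0$, and $f(1+t)\ge(ue^B)_iy_i(t)$. Hence $y_i(t)\to0$ and
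$\kappa_i=\int_0^\infty y_i\in(0,\infty)$. Integrating the equation for the state functions gives
$B\kappa^\top=-v^\top$. With $G={\sf diag}(\kappa)$, put $\alpha=uG$ and $A=G^{-1}BG$. Then
$\alpha\one^\top=1$, $A\one^\top=-G^{-1}v^\top\le\zero$ and $e^{At}\one^\top\to\zero$. So $(\alpha,A)$ is a PH
representation of $f$, with state densities $y_i/\kappa_i$.

(ii) For a sum, use the direct sum of two realizations. For a product, use the matrix
$B_1\otimes I+I\otimes B_2$ and the vectors $u_1\otimes u_2$, $v_1\otimes v_2$. For the last identity, replace
$u$ by $au$ and $B$ by $B+\lambda I$.

(iii) Let $(U^k-\rho)\phi=uz$, where $z(t)=e^{Bt}v^\top$ comes from a positive realization. Omit $z$ if this
function is zero. The functions $y_j=U^j\phi$ satisfy
\[
\tau y_j'=-y_j+y_{j+1}\quad(0\le j<k-1),\qquad \tau y_{k-1}'=-y_{k-1}+\rho y_0+uz,\qquad z'=Bz .
\]
This system has a Metzler matrix and nonnegative initial values, and $y_0=\phi$. For $\rho=0$ the new states
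lie on no cycle.

(iv) A suitable multiple $ae^{-\Lambda t}\phi$ is a probability density in $\Z_\infty$. By ({\bf F1}),
({\bf F2}) and (ii), $\phi$ has a positive realization, and a triangular one if its exponents are real. Let
${\cal K}$ be the convex cone generated by the state functions of any positive realization. For small $\tau$ we
have $I+\tau B\ge\zero$, so ${\cal K}$ is invariant under $1+\tau D$. The cone ${\cal K}\cap V(\phi)$ is again
finitely generated and invariant, and it contains $\phi$. The column $z$ of its generators therefore satisfies
$(1+\tau D)z=Mz$ for a nonnegative matrix $M$. Thus $z'=\tau^{-1}(M-I)z$ and $z(0)\ge\zero$, and $\phi$ is a
nonnegative combination of the entries of $z$.
\end{proof}

\section{Proof of Lemma \ref{lem:deriv}}

\begin{proof}
Let $1\le k\le N$. Near a zero $t_0$ of multiplicity $N'\ge N$ we have $|\phi^{(k)}|\le C|t-t_0|^{N'-k}$ and
$\phi\ge c|t-t_0|^{N'}$. Since $N'-k\ge N'(1-k/N)$, it follows that $|\phi^{(k)}|\le C\phi^{1-k/N}$ there. Away
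from the finitely many zeros, this holds by compactness. Therefore
\[
|\phi^{(k)}|\le C(\phi+\eps)^{1-k/N}\le C\eps^{-k/N}(\phi+\eps).
\]
For $k>N$, we use that $D$ is a bounded operator on $V(\phi)$. This gives
$|\phi^{(k)}|\le C^k\le C^k\eps^{-k/N}\eps$ on the interval.
\end{proof}

\section{Proof of Lemma \ref{lem:mult}}

\begin{proof}
By Cauchy's estimate, the $k$-th Taylor coefficient of $W$ has modulus at most $3(4K)^{-k}$. Hence
$W(D)\phi(t)\ge\phi(t)\big(1-3\sum_{k\ge1}4^{-k}\big)=0$.
\end{proof}

\section{Proof of Lemma \ref{lem:trig}}

This is a continuous-time form of the regular polygon construction, compare \cite{bfa,mocanu}.

\begin{proof}
The bound for $e^t\pm1$ is Lemma \ref{lem:calc}(iii) with $\tau=k=\rho=1$. Next let
$\phi(t)=\cos(\omega t+\theta)+3e^t$ with $\omega\ge2\pi$. Put $k=\lceil4\pi\omega\rceil\ge8\pi^2$, and define
$\tau$ by $\omega\tau=\tan(2\pi/k)$. Then $\omega\tau\le4\pi/k\le1/\omega$, and
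\[
\rho:=(1+\imath\omega\tau)^k=(1+\omega^2\tau^2)^{k/2}\le e^{8\pi^2/k}<3 .
\]
Thus $U^j\phi(0)\ge3-\rho>0$ for $0\le j<k$. Since $\omega^2\tau^2\le\tau$, the function
$(U^k-\rho)\phi=3\big((1+\tau)^k-\rho\big)e^t$ is a nonnegative multiple of $e^t$. By Lemma
\ref{lem:calc}(iii), $\nu(\phi)\le k+1$.

Finally, write $\psi(x)=c_0+\sum_{j\ge1}2|c_j|\cos(jx+\theta_j)$. If $a\ge3\|\psi\|$, then
$\psi(\omega t)+ae^t$ is a nonnegative combination of $e^t$, $e^t\pm1$, and the functions
$\cos(j\omega t+\theta_j)+3e^t$ with $1\le j\le\deg\psi$. Lemma \ref{lem:calc}(ii) completes the proof.
\end{proof}

\end{document}
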